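# Convergence of the iterates of cubic regularization algorithms with weak regularization terms in function space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cubic regularization in Hilbert space with a regularization term that may be much weaker than the cube of the norm. For such methods Schiela proved that the derivatives tend to zero along a subsequence. We strengthen this theorem by using a second order decrease condition and a parameter update that controls the predicted decrease. With an angle safeguard, its conclusion holds without a Gårding inequality and without a coercivity bound on the regularization term. For $C^2$ functionals and sufficiently accurate model Hessians that satisfy a coercive Gårding inequality, no safeguard is needed. The whole sequence then converges if it has an accumulation point where the Hessian has closed range and a kernel of dimension at most one. As a consequence, for scalar semi-linear elliptic energies with a subcritical $C^2$ potential that is bounded below, the iterates converge from every starting point, without convexity, non-degeneracy or a Łojasiewicz inequality. If the Hessians are also exact and Lipschitz continuous, we obtain an $O(\varepsilon^{-3/2})$ evaluation bound that is uniform in the regularization term and, under the kernel condition, finite length of the sequence.

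**AMS MSC**: 49M37, 90C30, 65K10

**Keywords**: non-convex optimization, optimization in function space, cubic regularization, convergence of iterates

## 1 Introduction

A cubic regularization method minimizes a functional $f$ by adding a term $\frac{\omega}{6}R_x$, homogeneous of order three, to a quadratic model with Hessian $H_x$, and by adapting the weight $\omega$. The approach goes back to [10, 13, 20, 5]. The usual choice is $R_x=\|\cdot\|^3$, but in function space weaker terms are often more natural. For a semi-linear elliptic energy on $H_0^1$, for instance, the error of the quadratic model does not involve derivatives of the step.

Schiela [18] developed a convergence theory for this situation. He assumes that $f$ is $C^1$ on a Hilbert space and that, for a weaker norm $|\cdot|$,
$$-\gamma|v|^2\le H_x(v,v)\le\Gamma\|v\|^2,\qquad |v|^3\le R_x(v)\le C\|v\|^3 .$$
His main result [18, Thm. 4.4] states that $\liminf\|f'_{x_k}\|=0$ if $f(x_k)$ is bounded below. The full limit is zero if, in addition, $f'$ is uniformly continuous or $x_k$ converges. The steps have to pass a modified Cauchy decrease test, which minimizers of the model need not pass. The theorem leaves open whether the iterates converge, whether their limits satisfy second order conditions, and how many evaluations are needed.

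For a single norm more is known. The optimal evaluation bound $O(\varepsilon^{-3/2})$ [13, 5, 4] has been extended to Banach spaces [8] and to non-smooth norms [9]. There the norm that regularizes the model also bounds the remainder. The results known to us on convergence of the whole sequence assume a non-degenerate minimizer [13, 5], an error bound or a Polyak–Łojasiewicz inequality [22, 17], analyticity or a Kurdyka–Łojasiewicz inequality [1, 23], or pseudoconvexity [6]. Semi-linear energies need not have any of these properties, and their $L_2$ gradient flows can have bounded trajectories that do not converge [15, 16].

We keep the models of [18] and change the algorithm as follows. Steps satisfy a second order decrease condition. Each inner loop starts with $\omega$ in a fixed compact subset of $(0,\infty)$. After a rejection, $\omega$ is raised until the predicted decrease has dropped by a prescribed factor. For $f$ bounded below we prove four results.

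1. With a weak angle condition in place of the modified Cauchy test, the conclusions of [18, Thm. 4.4] hold without the secondary norm. Bounded $H_x$ and $0<R_x(v)\le C\|v\|^3$ suffice (Theorem 4.1).
2. Let $f$ be $C^2$, let $H_x$ be within a small fixed distance of $f''_x$, and let $H_x(v,v)\ge\alpha\|v\|^2-\gamma|v|^2$ with $\alpha>0$ and $|v|^3\le R_x(v)$. Then no angle condition is needed. The whole sequence converges if at one accumulation point $f''$ has closed range and a kernel of dimension at most one (Theorems 4.2 and 4.5).
3. If, in addition, $H_x=f''_x$ is Lipschitz continuous, an approximate second order point is found after $O(\varepsilon^{-3/2})$ evaluations, even when $R_x$ does not bound the remainder. Under the kernel condition the sequence has finite length (Theorems 4.3 and 4.7).
4. For scalar semi-linear energies on a bounded connected domain in any dimension, with a subcritical $C^2$ potential that is bounded below and with sufficiently accurate Hessians, the iterates converge from every starting point (Theorem 4.8).

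The last statement is our main result. It is false for the algorithm of [18], even with exact Hessians (Proposition 4.9). In the abstract results, the kernel dimension cannot be raised to two, and Hölder continuous Hessians do not suffice for finite length (Proposition 4.10).

Several ideas come from earlier work. The proof of Theorem 4.1 uses classical line-search reasoning [14]. Adjusting a regularization parameter by inspecting the resulting step occurs in [7]. Convergence in the presence of a one-dimensional kernel is known for gradient-like dynamical systems [11], and we adapt that argument to steps that are not given by a fixed map. The principal eigenvalue has long been used to study stable states of semi-linear heat equations, see [12]. Lemma 4.6 is a discrete relative of the estimates for critical and near-critical values in [21, 2].

Section 2 contains the assumptions and the model problem, Section 3 the algorithm, and Section 4 the convergence theory. Our bounds count evaluations of $f$ and its derivatives, not the work spent on the models. The limits satisfy necessary optimality conditions and need not be local minimizers.

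## 2 Functional analytic framework

Let $(X,\|\cdot\|)$ be a real Hilbert space, $f:X\to\mathbb R$, $x_0\in X$, and $\mathcal L:=\{x:f(x)\le f(x_0)\}$. We write $\nabla f_x$ for the Riesz representative of $f'_x$. Bounded symmetric bilinear forms are identified with self-adjoint operators, and $H\ge-\lambda$ means $H(v,v)\ge-\lambda\|v\|^2$ for all $v$. The letters $c,C$ denote positive constants that may change from line to line.

For $x\in\mathcal L$ let $H_x$ be a symmetric bilinear form, and let $R_x$ satisfy $R_x(tv)=|t|^3R_x(v)$. The model and the remainder are
$$m_x^\omega(v):=f'_xv+\tfrac12H_x(v,v)+\tfrac\omega6R_x(v),\tag{1}$$
$$w_x(v):=f(x+v)-f(x)-f'_xv-\tfrac12H_x(v,v).\tag{2}$$
We denote by $\bar m_x^\omega$ the classical model, in which $R_x$ is replaced by $\|\cdot\|^3$, and measure criticality by
$$\mu_x:=-\inf_{v\in X}\bar m_x^1(v)\ge0 .$$
Thus $\mu_x=0$ exactly if $f'_x=0$ and $H_x\ge0$. If $\|v\|=1$, $f'_xv\le0$ and $H_x(v,v)=-\lambda<0$, then $\bar m_x^1(2\lambda v)\le-\frac23\lambda^3$. Hence
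$$H_x\ge-(3\mu_x/2)^{1/3}.\tag{3}$$

### 2.1 Assumptions

The first assumption is in force throughout. The other two are invoked where needed.

**Assumption 2.1.** The functional $f$ is continuously differentiable. There is $\Gamma>0$ such that $\|H_x\|\le\Gamma$ and $0<R_x(v)\le\|v\|^3$ for all $x\in\mathcal L$ and $v\ne0$.

A constant in the upper bound for $R_x$ can be absorbed into $\omega$. So Assumption 2.1 is weaker than the hypotheses of [18, Thm. 4.4].

**Assumption 2.2.** The functional $f$ is twice continuously differentiable. There are a norm $|\cdot|$ on $X$ and constants $\alpha,\gamma>0$, $\tau\ge0$ such that for all $x\in\mathcal L$ and $v\in X$
$$H_x(v,v)\ge\alpha\|v\|^2-\gamma|v|^2,\qquad |v|^3\le R_x(v),\qquad\|H_x-f''_x\|\le\tau .\tag{4}$$
Moreover, $\tau<\alpha(1-\eta)/4$, where $\eta\in(0,1)$ is the acceptance threshold of Algorithm 3.1.

**Assumption 2.3.** Assumption 2.2 holds with $\tau=0$, and $F:=f(x_0)-\inf f$ is finite. The map $f''$ is Lipschitz continuous with constant $L$ on every closed ball of radius one with center in $\mathcal L$.

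Lipschitz continuity refers to the strong norm, so $w_x(v)/R_x(v)$ may be unbounded near $v=0$. No convexity or continuity of $R_x$ is assumed.

### 2.2 Example: semi-linear elliptic PDEs

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be bounded, open and connected. Let $X=H_0^1(\Omega)$ with $\|v\|=\|\nabla v\|_{L_2}$, and
$$f(u)=\int_\Omega\tfrac12\nabla u\cdot\nabla u+a(u(s),s)\,ds.\tag{5}$$
The potential $a$ is measurable in $s$ and $C^2$ in $u$. For some $K$ and some $p>2$ with $p(d-2)<2d$ we require
$$a(u,s)\ge-K,\qquad|a(0,s)|+|a_u(0,s)|\le K,\qquad|a_{uu}(u,s)|\le K(1+|u|^{p-2}).\tag{6}$$
Occasionally we also require
$$p\ge3,\qquad|a_{uu}(u,s)-a_{uu}(v,s)|\le K(1+|u|+|v|)^{p-3}|u-v|.\tag{7}$$

**Lemma 2.4.** *Assume (6).*

*(i) The functional $f$ is $C^2$ and bounded below, and $\mathcal L$ is bounded. On bounded sets $f''$ is bounded and uniformly continuous, and under (7) it is Lipschitz continuous.*

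*(ii) We have $f''_u(v,v)\ge\frac34\|v\|^2-C\|v\|_{L_2}^2$ for $u\in\mathcal L$, and $f''_u-I$ is compact.*

*(iii) Every sequence $u_k\in\mathcal L$ with $f'_{u_k}\to0$ has a convergent subsequence.*

*Proof.* The embedding $E:X\to L_p$ is compact. The superposition operator of $a_{uu}$ is continuous from $L_p$ to $L_{p/(p-2)}$, so $J(u)=\int_\Omega a(u,s)\,ds$ is $C^2$ on $L_p$, and
$$\nabla f_u=u+E^*J'(Eu),\qquad f''_u=I+E^*J''(Eu)E .$$
On compact subsets of $L_p$ the map $J''$ is bounded and uniformly continuous. Together with $a\ge-K$, and with Hölder's inequality in case (7), this gives (i). Part (ii) follows from compactness of $E$ and Ehrling's inequality $\|v\|_{L_p}^2\le\epsilon\|v\|^2+C_\epsilon\|v\|_{L_2}^2$. For (iii), choose a subsequence along which $Eu_k$ converges and use the formula for $\nabla f_u$. □

The next lemma is the only place where we use that the equation is scalar.

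**Lemma 2.5.** *Assume (6). There is $\kappa>0$ such that $\dim\ker f''_u\le1$ for every critical point $u\in\mathcal L$ with $f''_u\ge-\kappa$.*

*Proof.* Suppose first that $f''_u\ge0$. Then the claim is the simplicity of the principal eigenvalue. We recall a proof based on the logarithmic estimate in [3].

Put $V=a_{uu}(u(\cdot),\cdot)$ and let $v\ge0$ belong to the kernel. Test $-\Delta v+Vv=0$ with $\zeta^2/(v+\epsilon)$, where $\zeta\in C_c^\infty(\Omega)$. Young's inequality gives
$$\int_\Omega\zeta^2|\nabla\log(1+v/\epsilon)|^2\le4\int_\Omega|\nabla\zeta|^2+2\int_\Omega|V|\zeta^2 .$$
Suppose that $v$ vanishes on a subset of positive measure of a ball $B\Subset\Omega$. Then Poincaré's inequality bounds $\log(1+v/\epsilon)$ in $L_2(B)$ as $\epsilon\to0$, so $v=0$ on $B$. By connectedness, either $v=0$ or $v>0$ a.e.

For any $v$ in the kernel, $0=f''_u(v^+,v^+)+f''_u(v^-,v^-)$, so $v^+$ and $v^-$ lie in the kernel too. Hence every non-zero kernel element has one strict sign a.e. Two such functions cannot be $L_2$-orthogonal, so the kernel has dimension at most one.

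Since $f''_u-I$ is compact, $f''_u$ is coercive on a subspace of codimension at most one. This persists for all points near $u$, so their kernels also have dimension at most one. If the lemma were false, there would be critical points $u_j\in\mathcal L$ with $f''_{u_j}\ge-1/j$ and kernels of dimension at least two. By Lemma 2.4(iii) they accumulate at some $u$ with $f''_u\ge0$, a contradiction. □

This class is not covered by Łojasiewicz-type arguments. Let $(\lambda_1,\phi)$ be the first Dirichlet eigenpair, with $\phi>0$ and $\|\phi\|_{L_2}=1$. Let $\chi\in C^2(\mathbb R)$ have a bounded second derivative and satisfy $\chi(t)\ge\lambda_1t^2/2-1$. Then
$$a(u,s)=-\tfrac{\lambda_1}2u^2+\phi(s)^2\chi(u/\phi(s))$$
satisfies (6). We have $f(t\phi)=\chi(t)$, and $t\phi$ is critical whenever $\chi'(t)=0$. If $\chi$ has critical points $t_j\to0$ with $\chi(t_j)>\chi(0)$, then $f''_0\ge0$, but no Kurdyka–Łojasiewicz inequality holds at $0$.

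## 3 Algorithmic framework

Fix $\beta,\eta\in(0,1)$, $0<\underline\omega\le1\le\overline\omega$, and $0<\underline\rho\le\overline\rho<1$. The *predicted decrease* of a trial step $\delta x$ with weight $\omega$ is $P:=-m_x^\omega(\delta x)$.

**Algorithm 3.1.** For $k=0,1,2,\dots$ *(outer loop)*:

1. Set $x=x_k$. Stop if $\mu_x=0$.
2. Choose $\omega\in[\underline\omega,\overline\omega]$ and a first trial step $\delta x$ that satisfies Condition 3.2.
3. *(Inner loop)* While $f(x)-f(x+\delta x)<\eta P$, reject $\delta x$ and replace $(\omega,\delta x)$ by a pair that satisfies Conditions 3.2 and 3.4.
4. Set $\delta x_k=\delta x$ and $x_{k+1}=x_k+\delta x_k$.

### 3.1 Directional model minimizers

Following [18], we call $\delta x$ a *directional minimizer* if it minimizes $m_x^\omega$ on $\operatorname{span}\{\delta x\}$. Comparison with $-\delta x$ gives $f'_x\delta x\le0$. Differentiation along the line gives $f'_x\delta x+H_x(\delta x,\delta x)+\frac\omega2R_x(\delta x)=0$. Therefore, as in [18, Lemma 3.2],
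$$P=\tfrac12|f'_x\delta x|+\tfrac\omega{12}R_x(\delta x)=\tfrac12H_x(\delta x,\delta x)+\tfrac\omega3R_x(\delta x).\tag{8}$$
Under Assumption 2.2 this yields $H_x(\delta x,\delta x)\le2P$ and $|\delta x|^3\le12P/\omega$, and so
$$\alpha\|\delta x\|^2\le2P+\gamma\,(12P/\omega)^{2/3}.\tag{9}$$
Thus the predicted decrease controls the step in the strong norm, however weak $R_x$ is. This is why our update rule acts on $P$.

### 3.2 Acceptable steps

**Condition 3.2.** *The trial step is a directional minimizer of $m_x^\omega$ with*
$$P\ge-\beta\min_{t\in\mathbb R}\bar m_x^\omega(t\nabla f_x)\qquad\text{and}\qquad P\ge\beta\min\{1,\omega^{-2}\}\,\mu_x.\tag{10}$$

The first inequality is a Cauchy decrease condition. Inserting a step of length $\min\{\|f'_x\|/\Gamma,(\|f'_x\|/\omega)^{1/2}\}$ along $-\nabla f_x$ gives
$$P\ge\tfrac\beta3\|f'_x\|\min\big\{\|f'_x\|/\Gamma,\ (\|f'_x\|/\omega)^{1/2}\big\}.\tag{11}$$
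The next condition is optional. We use it only for the first order theory.

**Condition 3.3.** *There is a non-decreasing function $\psi:(0,\infty)\to(0,\infty)$ such that all trial steps at points with $f'_x\ne0$ satisfy $|f'_x\delta x|\ge\psi(\|f'_x\|)\,\|\delta x\|$.*

### 3.3 Adaptive choice of ω

**Condition 3.4.** *After the rejection of a step with weight $\omega$ and predicted decrease $P$, the next trial step satisfies*
$$\omega_+\ge\omega,\qquad\underline\rho P\le P_+\le\overline\rho P .$$

Finding $\omega_+$ requires no evaluation of $f$. The following lemma shows that our conditions can be met. It uses the inequality
$$m_x^{\omega/t}(tv)\le t^2m_x^\omega(v)\qquad(0<t\le1,\ f'_xv\le0),\tag{12}$$
which is immediate from (1) and also holds for $\bar m$.

**Lemma 3.5.** *Let $\mu_x>0$.*

*(i) Conditions 3.2–3.4 can be satisfied simultaneously, with $\psi(t)=t^2/(2t+6\Gamma^2)$, by minimizing $m_x^\omega$ over at most three lines.*

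*(ii) Under Assumption 2.2, global minimizers of $m_x^\omega$, if they exist, satisfy Condition 3.2, and they satisfy Condition 3.4 for a suitable $\omega_+$.*

*Proof.* (i) Choose $v$ with $\bar m_x^1(v)\le-\beta\mu_x$. Let $\Delta x$ minimize $\bar m_x^1$ on $Y=\operatorname{span}\{v,\nabla f_x\}$. Let $\mathcal D$ be the union of the lines through $\nabla f_x$, through $\Delta x$, and through the last rejected step, if there is one. By $m_x^\omega\le\bar m_x^\omega$ and (12), a minimizer of $m_x^\omega$ on $\mathcal D$ satisfies (10).

The function $\omega\mapsto-\min_{\mathcal D}m_x^\omega$ is finite and convex, hence continuous, and it tends to $0$ as $\omega\to\infty$. At the rejected weight it is at least $P$. So a suitable $\omega_+$ exists.

It remains to check Condition 3.3 for $\Delta x$. Let $H_Y$ be the compression of $H_x$ to $Y$ and $\lambda=\|\Delta x\|/2$. A global minimizer of the classical model in finite dimensions satisfies $(H_Y+\lambda)\Delta x=-\nabla f_x$ and $H_Y+\lambda\ge0$ [5, Part I, Thm. 3.1]. Hence
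$$\|f'_x\|^2\le(\Gamma+\lambda)|f'_x\Delta x|,\qquad\lambda\|\Delta x\|\le\|f'_x\|+\Gamma\|\Delta x\|.$$
The second inequality gives $\|\Delta x\|\le2\Gamma+(2\|f'_x\|)^{1/2}$, and then $(\Gamma+\lambda)\|\Delta x\|\le2\|f'_x\|+6\Gamma^2$. This proves (i).

(ii) Take $\mathcal D=X$. Maximizing separately over $\|v\|$ and $|v|$, we obtain from (4)
$$-m_x^\omega(v)\le\frac{\|f'_x\|^2}{2\alpha}+\frac{2\gamma^3}{3\omega^2}.\tag{13}$$
The $|\cdot|$-continuous linear functionals separate points, so they are dense in $X^*$. Hence, for each $\epsilon>0$, $|f'_xv|\le\epsilon\|v\|+C_\epsilon|v|$. The same maximization now gives $\limsup_{\omega\to\infty}(-\inf m_x^\omega)\le\epsilon^2/(2\alpha)$. So $\inf m_x^\omega\to0$, and we conclude as in (i). □

The upper bound on $P_+$ serves only to force $P\to0$ in an infinite inner loop and to bound the length of the inner loops. Under Assumption 2.2 one may therefore also use global minimizers and simply double $\omega$ after each rejection, since then $P_+\ge P/4$ by (12). All results that rely on Assumption 2.2 remain valid for this rule, except the bound on the number of trial steps in Theorem 4.3.

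### 3.4 Finite termination of inner loops

By (1) and (2), $f(x)-f(x+\delta x)\ge P-w_x(\delta x)$. So every rejected step satisfies
$$w_x(\delta x)>(1-\eta)P.\tag{14}$$

Under Assumption 2.2 let $\tau<\epsilon\le\alpha(1-\eta)/4$. We call $S\subset\mathcal L$ *$\epsilon$-regular* if there is $r>0$ with
$$w_x(v)\le\epsilon\|v\|^2\qquad\text{for all }x\in S,\ \|v\|\le r .$$
By continuity of $f''$, every point of $\mathcal L$ has an $\epsilon$-regular neighborhood in $\mathcal L$. If $f''$ is uniformly continuous within distance one of $\mathcal L$, then $\mathcal L$ itself is $\epsilon$-regular.

**Lemma 3.6.** *Let Assumption 2.2 hold. There is a constant $C_0=C_0(\alpha,\gamma,\beta,\eta,\underline\omega)$ with the following property. For each $\epsilon$-regular set $S$ there is $c>0$ such that all first trial steps and all rejected trial steps at points $x\in S$ satisfy*
$$P\ge c\min\{1,\|f'_x\|^2\},\qquad\text{and}\qquad P\ge c\ \text{ if }\ \mu_x>C_0\epsilon^3.\tag{15}$$

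*Proof.* For first trial steps this follows from (10), (11) and $\omega\le\overline\omega$.

By (9) and $\omega\ge\underline\omega$ there is $P_*>0$ such that $P\le P_*$ implies $\|\delta x\|\le r$. It suffices to consider rejected steps with $P\le P_*$. For these, (14) and (9) give
$$(1-\eta)P\le\epsilon\|\delta x\|^2\le\tfrac{1-\eta}2P+\tfrac{\epsilon\gamma}\alpha(12P/\omega)^{2/3},$$
and hence
$$\omega^2P\le144\Big(\frac{2\gamma}{\alpha(1-\eta)}\Big)^3\epsilon^3 .$$
By (10), $\omega^2P\ge\beta\underline\omega^2\mu_x$. So such a step can only occur if $\mu_x\le C_0\epsilon^3$, which defines $C_0$. By (11),
$$\omega^2P\ge\tfrac\beta3\min\{(\omega\|f'_x\|)^2/\Gamma,\ (\omega\|f'_x\|)^{3/2}\}.$$
Thus $\omega\|f'_x\|\le C$, and (11) yields $P\ge c\|f'_x\|^2$. □

**Theorem 3.7.** *The inner loop at $x$ terminates in each of the following cases:*

*(i) Condition 3.3 holds and $f'_x\ne0$.*

*(ii) Assumption 2.2 holds, and $f'_x\ne0$ or $\mu_x>C_0\tau^3$.*

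*Proof.* In an infinite loop $P\to0$. In case (i), (8) gives $P\ge c\|\delta x\|$. Hence $\delta x\to0$ and $w_x(\delta x)=o(\|\delta x\|)=o(P)$, contrary to (14). In case (ii), apply Lemma 3.6 with $S=\{x\}$ and $\epsilon$ close to $\tau$. □

## 4 Convergence theory

By Theorem 3.7, a run with finitely many iterates ends at a critical point. Under Assumption 2.2 with $\tau=0$, this point also satisfies $f''_x\ge0$. From now on we consider infinite sequences $x_k$ for which $f(x_k)$ is bounded below. We write
$$D_k:=f(x_k)-f(x_{k+1})>0,\qquad f_*:=\lim_{k\to\infty} f(x_k),$$
so that $\sum D_k<\infty$. Let $\hat P_k$ be the predicted decrease of the last rejected step at $x_k$, or of the first trial step if none is rejected. The acceptance test and Condition 3.4 give
$$D_k\ge\eta\underline\rho\,\hat P_k.\tag{16}$$
Under Assumption 2.2, (9), $\omega\ge\underline\omega$ and boundedness of $D_k$ give
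$$\|\delta x_k\|\le CD_k^{1/3}.\tag{17}$$

### 4.1 Global convergence

**Theorem 4.1.** *Let Assumption 2.1 and Condition 3.3 hold. Then $\liminf\|f'_{x_k}\|=0$, and every accumulation point of $x_k$ is critical. If $x_k$ converges or $f'$ is uniformly continuous, then $\|f'_{x_k}\|\to0$.*

*Proof.* Suppose that $\|f'_{x_k}\|\ge\nu>0$ for all $k$ in an infinite set $\mathcal K$. By (8), all trial steps at these points satisfy $P\ge\frac12\psi(\nu)\|\delta x\|$. By (11), the first ones satisfy $P\ge c$.

Since $\hat P_k\to0$ by (16), there is a last rejected step $v_k$ for all large $k\in\mathcal K$, and $v_k\to0$. By (14), $w_{x_k}(v_k)\ge c\|v_k\|$. On the other hand,
$$\frac{w_{x_k}(v_k)}{\|v_k\|}\le\sup_{0\le t\le1}\|f'_{x_k+tv_k}-f'_{x_k}\|+\frac\Gamma2\|v_k\| .$$
This is a contradiction if $(x_k)_{k\in\mathcal K}$ converges or if $f'$ is uniformly continuous.

Finally, suppose that $\mathcal K$ contains all large $k$. Then $\|\delta x_k\|\le CD_k$ eventually, so $x_k$ converges, which we have just excluded. □

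The remaining results do not use Condition 3.3.

**Theorem 4.2.** *Let Assumption 2.2 hold and put $C_1=1+(3C_0/2)^{1/3}$. Every accumulation point $x_*$ satisfies*
$$f'_{x_*}=0,\qquad f''_{x_*}\ge-C_1\tau,$$
*and has a neighborhood in which the iterates satisfy*
$$D_k\ge c\|f'_{x_k}\|^2.\tag{18}$$
*If $f''$ is uniformly continuous within distance one of $\mathcal L$, then $\sum\|f'_{x_k}\|^2<\infty$.*

*Proof.* Apply (15) and (16) on an $\epsilon$-regular neighborhood of $x_*$. Since $D_k\to0$, along a subsequence converging to $x_*$ we have $f'_{x_k}\to0$ and eventually $\mu_{x_k}\le C_0\epsilon^3$. So $f'_{x_*}=0$, and (18) follows after shrinking the neighborhood. By (3) and (4), $f''_{x_*}\ge-\tau-(3C_0/2)^{1/3}\epsilon$. Now let $\epsilon\downarrow\tau$. For the last claim take $S=\mathcal L$. □

### 4.2 Evaluation complexity

**Theorem 4.3.** *Let Assumption 2.3 hold. There are constants $c,N>0$, depending only on $\alpha,\gamma,\Gamma,L,F$ and the parameters of the algorithm, such that each outer iteration has at most $N$ trial steps and*
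$$D_k\ge c\,\mu_{x_k}.\tag{19}$$
*Hence an iterate with $\mu_{x_k}\le\varepsilon^{3/2}$, $0<\varepsilon\le1$, is found after $O(\varepsilon^{-3/2})$ evaluations of $f$, $f'$ and $f''$.*

*Suppose also that the first trial steps satisfy $\|f'_x+H_x(\delta x,\cdot)\|\le\vartheta\|\delta x\|^2$ for a fixed $\vartheta$. Then all but $O(\varepsilon^{-3/2})$ of the first trial points $y=x_k+\delta x$ satisfy*
$$\|f'_y\|\le\varepsilon,\qquad f''_y\ge-\sqrt\varepsilon .$$

If $R_x^{1/3}$ is a norm, the one-sided derivatives of $m_x^\omega$ at a global minimizer show that the last hypothesis holds with $\vartheta=\overline\omega/2$.

*Proof.* A unit step along $-\nabla f_x$ shows that $\|f'_x\|\le F+\Gamma/2+L/6$ on $\mathcal L$. Therefore $\mu_x$ is bounded, and by (13) so are all predicted decreases. From (9) we get
$$\|\delta x\|^3\le C\,(P^{1/2}+\omega^{-1})\,P\le C_2P.\tag{20}$$

*Lower bound.* We have $w_x(v)\le\frac L6\|v\|^3$ for $\|v\|\le1$. By (20) and (14) there are thus $P_*>0$ and $\omega_*\ge\overline\omega$ such that every step with $P\le P_*$ and $\omega\ge\omega_*$ is accepted. By (10), every first or rejected step satisfies
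$$P\ge\min\{P_*,\beta\omega_*^{-2}\mu_x\}\ge c\mu_x .$$
With (16) this proves (19).

*Upper bound.* For any trial step and $t=\min\{1,3/C_2\}$, we obtain from $f'_x\delta x\le0$ and (20)
$$-\mu_x\le\bar m_x^1(t\,\delta x)\le-t^2P+\tfrac16t^3C_2P\le-\tfrac12t^2P .$$
So $P\le C\mu_x$. Each rejection reduces $P$ at least by the factor $\overline\rho$, so the two bounds limit the number of rejections.

By (19), $\sum\mu_{x_k}\le F/c$, which gives the evaluation bound. Finally, $\|\delta x\|^3\le C\mu_{x_k}$. If $\|\delta x\|\le1$, then by (3)
$$\|f'_y\|\le(\vartheta+L/2)\|\delta x\|^2,\qquad f''_y\ge-(3\mu_{x_k}/2)^{1/3}-L\|\delta x\| .$$
Hence $y$ has the stated properties whenever $\mu_{x_k}\le c'\varepsilon^{3/2}$ for a suitable $c'>0$. □

### 4.3 Convergence of the iterates

We start with a capture argument of a familiar type, cf. [1, 17].

**Lemma 4.4.** *Let Assumption 2.2 hold. Let $z$ be an accumulation point such that $f(x)-f_*\le C\|f'_x\|^2$ near $z$. Then $x_k\to z$.*

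*Proof.* By (18), $D_k\ge c(f(x_k)-f_*)$ for all iterates in some ball around $z$. So $f(x_k)-f_*$ decays geometrically while the iterates stay in this ball. By (17), the path from such an $x_k$, up to and including a first step out of the ball, has length at most $C(f(x_k)-f_*)^{1/3}$. Along a subsequence both this bound and $\|x_k-z\|$ tend to zero. Hence the iterates eventually stay in the ball and converge to $z$. □

**Theorem 4.5.** *Let Assumption 2.2 hold. Suppose that $x_k$ has an accumulation point $x_*$ at which $f''_{x_*}$ has closed range and a kernel of dimension at most one. Then $x_k\to x_*$.*

*Proof.* *Step 1: Coordinates.* Let $e$ be a unit vector spanning the kernel, or $e=0$ if the kernel is trivial. Let $\Pi$ be the orthogonal projection onto the kernel, and put
$$t(x):=\langle x-x_*,e\rangle,\qquad\Psi(x):=t(x)e+(I-\Pi)\nabla f_x .$$
Then $\Psi(x_*)=0$, and $\Psi'(x_*)=\Pi+f''_{x_*}$ is invertible. So $\Psi$ has a Lipschitz continuous local inverse. Define $z(t):=\Psi^{-1}(te)$ for small $|t|$. For $x,y$ near $x_*$ we get
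$$\|x-y\|\le C_*\big(|t(x)-t(y)|+\|f'_x\|+\|f'_y\|\big),\tag{21}$$
$$\|x-z(t(x))\|\le C_*\|f'_x\|.\tag{22}$$
If $e=0$, then $f(x)-f_*\le C\|x-x_*\|^2\le C\|f'_x\|^2$ near $x_*$, and Lemma 4.4 applies. So let $e\ne0$, and assume that $x_k$ does not converge to $x_*$.

*Step 2: An arc of accumulation points.* Choose $r>0$ so small that (18), (21) and (22) hold on the ball $B$ of radius $r$ around $x_*$, and that infinitely many iterates lie outside $B$. Then there are indices $k_j\le l_j$, with $k_j\to\infty$, such that
$$x_{k_j}\to x_*,\qquad x_{k_j},\dots,x_{l_j}\in B,\qquad x_{l_j+1}\notin B .$$
By (17) and (18), both $\delta x_k$ and $f'_{x_k}$ tend to zero on these index ranges. Thus $\|x_{l_j}-x_*\|\to r$, and (21) gives $|t(x_{l_j})|\ge t_1:=r/(2C_*)$ for large $j$. Passing to a subsequence and changing the sign of $e$ if necessary, we may assume $t(x_{l_j})\ge t_1$.

The increments of $t(x_k)$ tend to zero. Hence every $t\in[0,t_1]$ is a limit of values $t(x_k)$ from these ranges. By (22), $z(t)$ is an accumulation point. In particular, it is critical and $f(z(t))=f_*$.

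*Step 3: Capture.* For $x$ near $z(t_1/2)$ we have $0<t(x)<t_1$. Taylor expansion at $z(t(x))$ and (22) give
$$f(x)-f_*\le C\|x-z(t(x))\|^2\le C\|f'_x\|^2 .$$
By Lemma 4.4, $x_k\to z(t_1/2)\ne x_*$, a contradiction. □

Next we bound the length of the sequence. By (17) it suffices to improve $\sum D_k<\infty$ to $\sum D_k^{1/3}<\infty$. The numbers $t(x_k)$ need not be monotone, so we use a packing argument.

**Lemma 4.6.** *Let $t_k\in[-1,1]$, $\sigma_k\in(0,1]$ and $A\ge1$ satisfy*
$$\sum_{l=j}^{k-1}\sigma_l^3\le A\,(\sigma_j+\sigma_k+|t_j-t_k|)^3\qquad\text{for all }j<k.\tag{23}$$
*Then $\sum\sigma_k$ is bounded by a constant that depends only on $A$.*

*Proof.* It suffices to treat finite sequences. For $t\in\mathbb R$ let $\ell(t):=\min_k(\sigma_k+|t-t_k|)$, and let $k(t)$ be a minimizing index. The function $\ell$ is positive and $1$-Lipschitz. Put $\theta=\frac14A^{-1/3}$.

Fix $h\in\{\frac12,\frac14,\dots\}$ and define
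$$\mathcal J_h:=\{k:h<\sigma_k\le2h\},\qquad n(k):=\#\{l\in\mathcal J_h:l<k\},\qquad\Phi(t):=n(k(t)).$$
By (23), $|n(j)-n(k)|\le Ah^{-3}(\sigma_j+\sigma_k+|t_j-t_k|)^3$. Hence
$$|\Phi(t)-\Phi(t')|\le Ah^{-3}\big(\ell(t)+\ell(t')+|t-t'|\big)^3.\tag{24}$$
Since $\Phi$ is integer valued and $A(3\theta)^3<1$, it is constant on every interval on which $\ell\le\theta h$.

Let $k\in\mathcal J_h$. Then $\ell(t_k)\le2h$, and
$$|\Phi(t_k)-n(k)|\le Ah^{-3}(\ell(t_k)+\sigma_k)^3\le64A .$$
Let $q_k$ be the smallest $t\ge t_k$ with $\ell(t)\ge\theta h$. Then $\Phi(q_k)=\Phi(t_k)$ and $\theta h\le\ell(q_k)\le2h$. The interval $I_k$ of length $\theta h$ centered at $q_k$ therefore lies in
$$G_h:=\{t:\theta h/2\le\ell(t)\le3h\}\subset[-4,4].$$
By (24), $|\Phi(t)-n(k)|\le216A+64A=280A$ on $I_k$. Since $n$ is injective on $\mathcal J_h$, no point belongs to more than $561A$ of the intervals $I_k$. It follows that
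$$\sum_{k\in\mathcal J_h}\sigma_k\le2h\,\#\mathcal J_h\le\frac{1122A}\theta\operatorname{meas}(G_h).$$
Each $t$ lies in at most $1+\log_2(6/\theta)$ of the sets $G_h$. Summation over $h$ completes the proof. □

**Theorem 4.7.** *In the situation of Theorem 4.5 let Assumption 2.3 hold. Then*
$$\sum_kD_k^{1/3}<\infty\qquad\text{and}\qquad\sum_k\|x_{k+1}-x_k\|<\infty .$$

*Proof.* Put $\sigma_k=D_k^{1/3}$, so that $\mu_{x_k}\le C\sigma_k^3$ by (19). The $C^1$ function $\bar m^2_{x_k}$ satisfies $\bar m_{x_k}^2(v)\ge-\mu_{x_k}+\frac16\|v\|^3$. By Ekeland's variational principle there is $v_k$ with
$$\bar m_{x_k}^2(v_k)\le0,\qquad\|(\bar m_{x_k}^2)'(v_k)\|\le\sigma_k^2 .$$
Then $\|v_k\|^3\le6\mu_{x_k}$, and
$$-2\mu_{x_k}\le f'_{x_k}v_k+\tfrac12H_{x_k}(v_k,v_k)\le0,\qquad\|f'_{x_k}+H_{x_k}(v_k,\cdot)\|\le\sigma_k^2+\|v_k\|^2 .$$
The points $z_k=x_k+v_k$ converge to $x_*$. For large $k$, Lipschitz continuity of $f''$ yields
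$$|f(z_k)-f(x_k)|\le C\sigma_k^3,\qquad\|f'_{z_k}\|\le C\sigma_k^2 .$$
For large $j$ and $k$, the error bound of the trapezoidal rule gives
$$|f(z_j)-f(z_k)|\le\tfrac12\big(\|f'_{z_j}\|+\|f'_{z_k}\|\big)\|z_j-z_k\|+\tfrac L{12}\|z_j-z_k\|^3 .$$
With $t_k=t(z_k)$, (21) gives $\|z_j-z_k\|\le C(\sigma_j+\sigma_k+|t_j-t_k|)$. Therefore, for large $j<k$,
$$\sum_{l=j}^{k-1}\sigma_l^3=f(x_j)-f(x_k)\le A(\sigma_j+\sigma_k+|t_j-t_k|)^3 .$$
Apply Lemma 4.6 to a tail of the sequence and use (17). □

### 4.4 Application to semi-linear elliptic PDEs

For the model problem the hypotheses of Theorem 4.5 hold automatically.

**Theorem 4.8.** *Let $f$ be the energy (5) on a bounded connected open set, and assume (6). Let $u_0\in H_0^1(\Omega)$ be arbitrary, and let*
$$c_R\|v\|_{L_2}^3\le R_u(v)\le\|\nabla v\|_{L_2}^3$$
*for some $c_R>0$. There is $\tau_0>0$ such that the following holds whenever $\|H_u-f''_u\|\le\tau_0$ on $\mathcal L$.*

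*(i) Every run of Algorithm 3.1 ends at, or converges in $H_0^1(\Omega)$ to, a weak solution $u_*$ of $-\Delta u+a_u(u,\cdot)=0$.*

*(ii) If $H_u=f''_u$, then $f''_{u_*}\ge0$.*

*(iii) If $H_u=f''_u$ and (7) holds, then $\sum\|u_{k+1}-u_k\|<\infty$, and Theorem 4.3 applies.*

*Proof.* Put $|v|=c_R^{1/3}\|v\|_{L_2}$. By Lemma 2.4, Assumptions 2.1 and 2.2 hold for every $\tau\le(1-\eta)/16$, with $\alpha=\frac12$ and with $\gamma$ independent of $\tau$. With $\kappa$ from Lemma 2.5, set
$$\tau_0=\min\{(1-\eta)/16,\ \kappa/C_1\}.$$
Consider an infinite run. By Lemma 2.4(i) and Theorem 4.2, $f'_{u_k}\to0$. By Lemma 2.4(iii) there is an accumulation point $u_*$. Theorem 4.2 shows that it is critical, that $f''_{u_*}\ge-\kappa$, and that $f''_{u_*}\ge0$ if $\tau=0$.

The kernel of $f''_{u_*}$ has dimension at most one by Lemma 2.5, and its range is closed because $f''_{u_*}-I$ is compact. Theorem 4.5 gives (i) and (ii). In case (iii) Assumption 2.3 holds, so Theorems 4.3 and 4.7 apply. □

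### 4.5 Counterexamples

We first show that first order step conditions do not yield Theorem 4.8. We need the following features of [18, Algorithm 3.1].

- Its quasi Cauchy step $\delta x^C$ is the directional minimizer along a direction whose angle with $-\nabla f_x$ has cosine at least a fixed positive constant.
- As long as $\omega R_x(\delta x^C)/\|\delta x^C\|^2$ stays below a fixed threshold, every directional minimizer that predicts at least the decrease of $\delta x^C$ is an admissible trial step.
- If the ratio of actual to predicted decrease exceeds a fixed $\overline\eta<1$, the step is accepted and $\omega$ may be kept.

**Proposition 4.9.** *On the unit disc there is an energy (5), satisfying (6) and (7), with the following property. For a suitable angle constant, [18, Algorithm 3.1] with $H_u=f''_u$, $R_u=\|\cdot\|^3$ and $\omega\equiv1$ has a bounded run whose accumulation points fill a circle.*

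*Proof.* Let $\lambda<15$ be the second Dirichlet eigenvalue of the disc. Its eigenspace consists of the functions
$$u_\xi=g(r)(\xi_1\cos\varphi+\xi_2\sin\varphi),\qquad\xi\in\mathbb R^2,$$
where we normalize $\max|g|=1$. Let $a(u)=-\frac\lambda2u^2+b(u)$, with $b(0)=b'(0)=0$ and
$$b''(u)=20\min\{1,(|u|-1)_+\}^8 .$$
Then (6) and (7) hold. By rotational symmetry, $f(u_\xi)=\int_\Omega b(u_\xi)=G(\|\xi\|_2)$ for some function $G$.

Let $\|\xi\|_2=1+h$ with $h>0$ small. Since $f'_{u_\xi}v=\int_\Omega b'(u_\xi)v$, we have $\|f'_{u_\xi}\|\le Ch^9$. Moreover, $u_\xi\ge1+h/2$ on a disc of radius $c\sqrt h$, so
$$ch^{10}\le G'(1+h)\le Ch^9 .$$
On the eigenspace, $0\le f''_{u_\xi}(v,v)\le Ch^8\|v\|^2$.

*The step.* Take $\zeta=(\xi^\perp-h\xi)/\|\xi\|_2$, so that $f'_{u_\xi}u_\zeta=-hG'(1+h)$. The directional minimizer is $\ell u_\zeta$, with $\ell$ comparable to $(hG'(1+h))^{1/2}$. Thus
$$ch^{11/2}\le\ell\le Ch^5,\qquad P\ge c\ell^3\ge ch^{33/2}.$$
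The remainder is $O(h^7\ell^3)=o(P)$, so the ratio of actual to predicted decrease exceeds $\overline\eta$.

*Admissibility.* In the span of high eigenfunctions choose a unit vector $v\perp\nabla f_{u_\xi}$ with $f''_{u_\xi}(v,v)\ge\frac12$. Put $\Delta x^C=-\nabla f_{u_\xi}/\|f'_{u_\xi}\|+Mv$. For a large fixed $M$ we have $f''_{u_\xi}(\Delta x^C,\Delta x^C)\ge1$, and the cosine of the angle is $(1+M^2)^{-1/2}$. The quasi Cauchy step then has norm $O(h^9)$ and predicted decrease $O(h^{18})=o(P)$. So $\ell u_\zeta$ is admissible.

*The sequence.* The next iterate is $u_{\xi+\ell\zeta}$. Its parameter $h_+$ satisfies $h(1-\ell)\le h_+\le h(1-\ell/2)$, and the polar angle of $\xi$ grows by an amount between $\ell/2$ and $\ell$. Starting from a small $h_0$, the lower bound on $\ell$ gives $h_k\downarrow0$. This forces $\sum\ell_k=\infty$, while $\ell_k\to0$. Hence every $u_\xi$ with $\|\xi\|_2=1$ is an accumulation point. □

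The hypotheses of Theorems 4.5 and 4.7 cannot be relaxed in the following two ways, even for the classical method.

**Proposition 4.10.** *Consider Algorithm 3.1 with $H_x=f''_x$, $R_x=\|\cdot\|^3$, first weight $\omega=2$, and global model minimizers as steps.*

*(i) There is a coercive $f\in C^{2,1}(\mathbb R^2)$ with a run that accumulates at every point of a circle.*

*(ii) For each $\nu\in(0,1)$ there is a coercive $f\in C^{2,\nu}(\mathbb R)$ with a convergent run of infinite length.*

*Proof.* Let $(x_k)_{k\ge1}$ be a bounded sequence whose steps $\delta x_k=x_{k+1}-x_k$ have norms comparable to $1/k$. Prescribe
$$f(x_k)=\sum_{j\ge k}\|\delta x_j\|^3,\qquad\nabla f_{x_k}=-\|\delta x_k\|\,\delta x_k,\qquad f''_{x_k}=0,$$
and zero data at the accumulation points. Then $\delta x_k$ is the global minimizer of $m_{x_k}^2$, and it is accepted because $D_k=\frac32P$.

By Whitney's extension theorem [19, Ch. VI], data with zero second derivatives on a compact set extend to a $C^{2,\nu}$ function, $0<\nu\le1$, if on that set
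$$|f(y)-f(x)-f'_x(y-x)|\le C\|y-x\|^{2+\nu},\qquad\|f'_y-f'_x\|\le C\|y-x\|^{1+\nu}.$$
The extension can be made coercive by changing it outside a large ball. For our data it suffices to verify, for all $j>k$,
$$k^{-2}\le C\|x_j-x_k\|^{1+\nu},\qquad\min\{j-k,k\}\,k^{-3}\le C\|x_j-x_k\|^{2+\nu}.\tag{25}$$
Pairs involving accumulation points follow by passing to the limit.

(i) Take $\nu=1$ and $x_k=(1+k^{-1/2})(\cos\log k,\sin\log k)$. Then $\|x_j-x_k\|\ge c(j-k)/k$ for $j\le2k$, and $\|x_j-x_k\|\ge ck^{-1/2}$ for $j>2k$. This gives (25).

(ii) Put $q=(1-\nu)/4$. Let $n_k=k$ for even $k$ and $n_k=k+2\lfloor k^q\rfloor$ for odd $k$, and set $x_k=n_k^{-q}$. The $n_k$ are distinct, $k\le n_k\le3k$, and $|\delta x_k|$ is comparable to $1/k$.

For $k<j\le8k$ put $m=|n_j-n_k|\ge1$. Then $|x_j-x_k|\ge cmk^{-1-q}$ and $j-k\le3mk^q$, so (25) follows from $q(3+\nu)\le1-\nu$. For $j>8k$ it follows from $|x_j-x_k|\ge ck^{-q}$. Finally, $x_k\to0$ and $\sum|\delta x_k|=\infty$. □
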